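# Interactive Secure Aggregation in Decentralized Networks with a Reliable Backbone: The Exact Rate Region with a Dealer, and Key Recycling without One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized secure aggregation (DSA) in multi-hop broadcast networks, where $K$ users interact for any number of rounds and all recover the sum of their inputs. Links may be erased at random, and receptions are acknowledged. We assume a *reliable backbone*: the links that never fail form a strongly connected graph. This covers every strongly connected error-free topology.

When a dealer supplies the keys, and the adversary may wiretap or corrupt the users in any set from a prescribed family, we determine the entire region of communication, individual key and source key rates. It is described by an explicit linear program, and communication can trade off against source key.

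When there is no dealer and the adversary is a coalition of users, we give a scheme that recycles unheard messages as keys. It works whenever any scheme does, with at most twice the communication. It attains the exact rate region on every non-complete error-free $d$-regular $d$-connected graph without collusion. The same holds with $T$ colluders if the graph is also large and has no small nontrivial separator. For fixed $d$ and $T$, perfect security on these graphs needs no pre-shared key and only $O(1/K)$ extra communication per user.

Finally, for the fully connected network with independent erasure probability $\theta$, which has no backbone, the optimal dealer-free communication rate is $\theta^{-(T+1)}+O(1/K)$ for fixed $\theta$ and $T$.

## I. Introduction

In federated learning, users train a common model by repeatedly adding up their local updates [1]. Secure aggregation reveals this sum while hiding the individual updates [2]. In decentralized learning there is no server. Every user needs the sum, and a transmission typically reaches only a few nearby users.

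The information-theoretic study of secure aggregation asks how much communication and key material the task requires [3]. Zhang *et al.* [4] introduced DSA and solved it for one round of broadcasts in a fully connected, error-free network with a trusted dealer. The optimal communication, individual key and source key rates are $(1,1,K-1)$. They proposed general topologies and unreliable channels as the next step.

Later work has treated fully connected networks with heterogeneous security [5] and dropouts [6]. Topological secure aggregation [7], [8] allows sparse graphs, but each user recovers only its neighborhood sum, in one shot. The dealer has been removed in settings where users can exchange private messages [9], [10]. The closest result to ours is that of Sun [10], who determined the capacity of interactive secure summation, including output to all parties, when every pair of parties has a private link.

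For general topologies, the global sum is difficult even without security. Zhou and Sun [11] gave inner and outer bounds for point-to-point networks that do not match in general. See also [12] on the optimality of reduce-then-broadcast in switched networks. Sum-networks with arbitrary sources and terminals are as hard as multiple-unicast network coding [13]. For partial broadcast, Franklin and Yung [14] studied when privacy is feasible.

This paper keeps the broadcast channels and the global-sum objective of [4], and allows general topologies, random erasures and unlimited interaction. There are two contributions.

* **With a dealer**, Theorem 1 gives the exact rate region of every network with a reliable backbone, against adversaries that wiretap or corrupt users. The converse extracts from an arbitrary protocol one probability vector, which records how much of the sum each user is the first to reveal. This single vector constrains every cut and every adversary at once.
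* **Without a dealer**, Theorem 2 settles feasibility against coalitions on the same networks and determines the communication within a factor of two. Corollary 1 gives the exact region on well-connected regular graphs. There a user of degree $d$ needs only $O(d(T+1)/K)$ private random symbols per input symbol when $K$ is large. Corollary 2 shows that erasures can replace the dealer in a large fully connected network.

Several ingredients are known. Tree aggregation with time-shared roots appears in [11], and its combination with zero-sum masks in [10]. Lemma 1 is the random coding argument of [15], [16]. Spending key only on overheard symbols follows [17], [18], and [18] extracts keys from acknowledged erasures. Condition (7) below is a weighted form of hypergraph partition-connectivity [19]. Lemma 3 and the derivation of (8) adapt the recoverability lemma and the coalition bound of [10]. The main new steps are Lemma 4 and the key recycling of Section IV-D.

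## II. Problem Formulation

Fix a finite field $\mathbb F_q$, and measure entropy in $q$-ary units. There are $K\ge3$ users. User $k\in[K]$ holds an input $W_k$. The inputs are independent and uniform on $\mathbb F_q^L$. Write $W=(W_1,\dots,W_K)$, $W_A=(W_k)_{k\in A}$ and $W_\Sigma=\sum_kW_k$. For a real vector $p$, write $p(A)=\sum_{k\in A}p_k$.

User $k$ also holds a key $Z_k$ of $L_{Z_k}$ symbols. The keys are functions of a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols, which is independent of $W$. Users have no other randomness. *With a dealer*, the keys may be arbitrarily correlated. *Without a dealer*, they are mutually independent, so they are private coins.

**Network.** Each user $k$ has a distribution $\mu_k$ on the subsets of $[K]$ that contain $k$. A symbol sent by User $k$ is heard exactly by a random *audience* drawn from $\mu_k$. Put

$$\pi_k(A)=\mu_k\{E:E\cap A\neq\emptyset\}.$$

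This is the probability that someone in $A$ hears User $k$, and it equals $1$ for $k\in A$.

A link $k\to i$ is *reliable* if $\pi_k(\{i\})=1$. The network has a *reliable backbone* if its reliable links form a strongly connected digraph. It is *error-free* if every $\mu_k$ is a point mass. An undirected graph defines an error-free network in which the audience of $k$ is its closed neighborhood. In a graph, $\partial A$ denotes the set of neighbors of $A$ outside $A$, and $\mathcal N[A]=A\cup\partial A$.

**Protocol.** A scheme has $n$ slots and a fixed schedule $\sigma:[n]\to[K]$, which gives $n_k$ slots to User $k$. In slot $\tau$, User $\sigma(\tau)$ sends $X_\tau\in\mathbb F_q$ to an audience $J_\tau\sim\mu_{\sigma(\tau)}$. The audiences are independent of each other and of $(W,Z_\Sigma)$, and $J_\tau$ becomes public after slot $\tau$.

The symbol $X_\tau$ is an arbitrary function of the sender's input and key, the symbols it has heard, and the past audiences. Let $X$ and $J$ be the full sequences. Let $Y_A$ be the list of symbols $X_\tau$ with $J_\tau\cap A\ne\emptyset$.

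Each User $k$ estimates $W_\Sigma$ from $(W_k,Z_k,Y_{\{k\}},J)$. Let $P_e$ be the probability that some estimate is wrong.

**Security model.** Users follow the protocol. Let $\mathcal S$ be a family of nonempty sets whose union is $[K]$. The adversary hears everything that the users in some $S\in\mathcal S$ hear or send. It also corrupts a subset $C\subseteq S$, obtaining their inputs and keys. We require

$$I(Y_S,Z_C;W\mid W_\Sigma,W_C,J)\le\delta. \tag{1}$$

*Full security* imposes (1) for all $S\in\mathcal S$ and all $C\subseteq S$. *Collusion security* imposes it only for $C=S$. The case of *$T$ colluders* is the family of all nonempty sets of size at most $t=T+1$, since a user may be joined by $T$ others.

Full security is impossible without a dealer, because $Y_{\{k\}}$ then reveals $W_k$ (Lemma 3). We therefore use full security with a dealer and collusion security without one. In the latter case the sets in $\mathcal S$ are proper subsets of $[K]$.

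**Rates.** A tuple $((R_{X,k})_k,(R_{Z,k})_k,R_{Z_\Sigma})$ is *achievable* if there are schemes with $L\to\infty$, $P_e\to0$ and $\delta\to0$ in which the upper limits of $n_k/L$, $L_{Z_k}/L$ and $L_{Z_\Sigma}/L$ are at most the corresponding rates. The achievable tuples form the region $\mathcal R^*$ with a dealer, and $\mathcal R^*_0$ without one. The *symmetric* region is obtained by setting $R_{X,k}=R_X$ and $R_{Z,k}=R_Z$ for all $k$.

Our converses need only $\delta=o(L)$. On error-free networks our schemes have $P_e=\delta=0$, so the results there also hold for exact recovery and perfect security.

## III. Main Results

**Theorem 1.** *Consider a network with a reliable backbone, a dealer, and full security for any family $\mathcal S$. A tuple belongs to $\mathcal R^*$ if and only if there is a probability vector $p$ on $[K]$ such that*

$$R_{X,k}\ge1,\qquad R_{Z,k}\ge1\qquad\text{for all }k, \tag{2}$$

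$$\sum_{k\notin A}\pi_k(A)\,(R_{X,k}-1+p_k)\ge1-p(A)\qquad\text{for all }\emptyset\ne A\subsetneq[K], \tag{3}$$

$$R_{Z_\Sigma}\ge\sum_k\pi_k(S)\,(1-p_k)\qquad\text{for all }S\in\mathcal S. \tag{4}$$

*These conditions are necessary even without a backbone.*

In the scheme, $p_k$ is the fraction of the sum that is assembled at User $k$. The bounds on $R_{X,k}$ do not use security. Thus Theorem 1 also gives the exact communication region for computing the sum at all users of these networks with no security requirement.

*Remark 1 (fully connected networks).* In the error-free complete graph, $Y_S=X$. With $T$ colluders, collusion security then covers every nonempty $C$. It also covers $C=\emptyset$: since $W_1$ and $W_2$ are independent given $W_\Sigma$,

$$I(X;W|W_\Sigma)\le I(X;W_1|W_\Sigma,W_2)+I(X;W|W_\Sigma,W_1)\le2\delta .$$

So the two security notions agree. Theorem 1 gives the region of [4] and shows that interaction does not enlarge it. The key bounds use only $C=\emptyset$, which explains why that region does not depend on $T$.

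*Remark 2 (a dealer with collusion security only).* In this weaker model the communication region is unchanged, and (4) remains necessary after subtracting $|S|$ from its right side (Section V-B). Some loss is unavoidable. In a star with $T=0$, the leaves can use zero-sum keys while the center has none, giving $R_{Z_\Sigma}=K-2$ instead of $K-1$. A wiretapper beside the center then learns the center's input.

We now turn to the dealer-free problem. For a partition $\mathcal P$ of $S^c=[K]\setminus S$, let

$$\chi_k(S,\mathcal P)=\mu_k\{E:\ E\cap S=\emptyset,\ E\text{ meets at least two parts of }\mathcal P\}.$$

Let $\mathcal R_{\rm in}$ be the set of tuples for which there are a probability vector $p$ and a real vector $r$ satisfying

$$R_{X,k}\ge r_k+p_k\ge1,\qquad R_{Z,k}\ge r_k+p_k-1,\qquad R_{Z_\Sigma}\ge\sum_i(r_i+p_i-1), \tag{5}$$

$$\sum_{k\notin A}\pi_k(A)\,(R_{X,k}-r_k)\ge1-p(A), \tag{6}$$

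$$\sum_k\chi_k(S,\mathcal P)\,r_k\ge|\mathcal P|-1, \tag{7}$$

for all $k$, all $\emptyset\ne A\subsetneq[K]$, all $S\in\mathcal S$ and all partitions $\mathcal P$ of $S^c$. Define $\mathcal R_{\rm out}$ in the same way, with (7) replaced by

$$\sum_k(1-\pi_k(S))\,r_k\ge K-|S|-1 . \tag{8}$$

With a backbone, every audience has at least two members, so (8) is the case of (7) in which all parts are singletons.

**Theorem 2.** *Consider collusion security without a dealer.*

1. *For every network, $\mathcal R_0^*\subseteq\mathcal R_{\rm out}$.*
2. *With a reliable backbone, $\mathcal R_{\rm in}\subseteq\mathcal R_0^*$.*
3. *With a reliable backbone, for every tuple in $\mathcal R_0^*$ there is a tuple in $\mathcal R_{\rm in}$ in which each user's communication rate is at most twice as large. In particular, DSA is feasible if and only if $\mathcal R_{\rm in}\neq\emptyset$.*

The bounds meet on a broad class of graphs. Call a $d$-regular graph *$t$-robust* if the following holds for each $s\le t$: any vertex set whose removal splits the remaining vertices into two mutually nonadjacent sets, each of size greater than $s$, has at least $sd$ vertices. Every $d$-connected graph is $1$-robust.

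**Corollary 1.** *Consider an error-free undirected $d$-regular, $d$-vertex-connected graph with $d\ge2$ and $T=t-1$ colluders. Assume that $T=0$ or $K\ge t(d^2+2t)$. Put $\rho=(1+\frac1d)(1-\frac1K)$.*

1. *With a dealer and full security, the symmetric region is*
$$R_X\ge\rho,\qquad R_Z\ge1,\qquad R_{Z_\Sigma}\ge t(d+1)\Big(1-\frac1K\Big).$$
2. *Suppose the graph is also non-complete and $t$-robust. Without a dealer and with collusion security, the symmetric region is*
$$R_X\ge\rho+\zeta,\qquad R_Z\ge\zeta,\qquad R_{Z_\Sigma}\ge K\zeta,\qquad\text{where }\ \zeta=\frac{td-1}{K-t(d+1)}+\frac1K .$$

For $T=0$ this covers rings, prisms and hypercubes. For $t\le d/2$ it covers large expanders of sufficiently large girth (Appendix A). Since $\rho$ is optimal even without security, $\zeta$ is the exact communication cost of security without a dealer.

**Corollary 2.** *Suppose every pair of users is linked, and each transmitted symbol is erased independently at each other user with probability $\theta\in(0,1)$. Fix $\theta$ and $T$. As $K\to\infty$, the minimum symmetric communication rate without a dealer, under collusion security with $T$ colluders, is $\theta^{-(T+1)}+O(1/K)$.*

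Section IV proves achievability and Section V proves the converses. The corollaries are proved in the appendices.

## IV. Proposed Scheme

### A. Motivating Example

Consider the path $1-2-3-4-5$ with a dealer and $T=0$. Let $N_1,N_2$ be independent uniform symbols, and set

$$(Z_1,\dots,Z_5)=(N_1,\ N_2-N_1,\ -N_1-N_2,\ N_1-N_2,\ N_2).$$

Masked partial sums travel toward User 3:

* User 1 sends $W_1+N_1$, and then User 2 sends $W_1+W_2+N_2$.
* User 5 sends $W_5+N_2$, and then User 4 sends $W_4+W_5+N_1$.

User 3 computes and broadcasts $W_\Sigma$, and Users 2 and 4 repeat it. No user hears two symbols with the same mask. This achieves $(R_X,R_Z,R_{Z_\Sigma})=(2,1,2)$.

Alternatively, take $L=2$ and assemble one coordinate at User 2 and the other at User 4. User 3 can then relay both results with one symbol, their sum. Communication falls to $3/2$, but User 2 now hears five masked symbols. Theorem 1 with $p_2=p_4=1/2$ gives $(3/2,1,5/2)$.

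This tradeoff is necessary. Condition (3) for $A=\{1\}$ and $A=\{5\}$ gives $R_X\ge1+p(\{3,4,5\})$ and $R_X\ge1+p(\{1,2,3\})$. Condition (4) for $S=\{4\}$ gives $R_{Z_\Sigma}\ge3-p(\{3,4,5\})$. The symmetric region is therefore

$$R_X\ge\tfrac32,\qquad R_Z\ge1,\qquad R_{Z_\Sigma}\ge2,\qquad R_X+R_{Z_\Sigma}\ge4 .$$

### B. General Scheme: Input Sum Recovery

Both schemes add zero-sum masks to the inputs, aggregate along trees, and multicast the result.

Their public coefficients are first drawn at random. We define failure events that depend only on these coefficients and on $J$, and that have total probability $e^{-\Omega(L)}$. Outside these events, recovery is exact and the leakage given $J$ is zero. We then fix coefficients whose failure probability over $J$ is $e^{-\Omega(L)}$. This gives $P_e\to0$ and $\delta\le KLe^{-\Omega(L)}\to0$. In an error-free network $J$ is constant, so $P_e=\delta=0$ for large $L$.

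**Aggregation.** For $E\subseteq[K]$ and a length $\ell$, let

$$\Lambda(E)=\Big\{v\in(\mathbb F_q^\ell)^K:\ \sum_kv_k=0,\ \ v_k=0\text{ for }k\notin E\Big\}.$$

Suppose User $k$ holds $V_k\in\mathbb F_q^\ell$. Assign a root to each coordinate, so that User $k$ is the root of $\ell_k=p_k\ell+O(1)$ coordinates. For each coordinate $j$, choose a spanning tree of reliable links directed toward its root. Working from the leaves, User $k$ computes

$$U_{k,j}=V_{k,j}+\sum_{i\text{ a child of }k}U_{i,j} \tag{9}$$

and broadcasts it, unless $k$ is the root. The root obtains coordinate $j$ of $V_\Sigma=\sum_kV_k$. User $k$ sends $\ell-\ell_k$ symbols.

Let $U$ be the $(K-1)\ell$ transmitted symbols. Solving (9) for $V_{k,j}$ shows that $V\mapsto(U,V_\Sigma)$ is a linear bijection. Write its inverse as

$$V=\Gamma U+\Delta V_\Sigma . \tag{10}$$

The column of $\Gamma$ for $U_{k,j}$ has $+1$ at $k$ and $-1$ at the parent of $k$, both in coordinate $j$. Both users hear this symbol. Hence

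$$\text{the column of }\Gamma\text{ for a symbol with audience }E\text{ lies in }\Lambda(E). \tag{11}$$

**Multicast.** The roots then deliver their parts of the sum to everyone.

**Lemma 1.** *Suppose User $k$ holds $p_kL+O(1)$ source symbols. Let $y_k\ge0$, and suppose that every $\emptyset\ne A\subsetneq[K]$ satisfies $\sum_{k\notin A}\pi_k(A)>0$ and*

$$\sum_{k\notin A}\pi_k(A)y_k\ge1-p(A).$$

*For every $\varepsilon>0$, a random linear code in which User $k$ sends $(y_k+\varepsilon)L+O(1)$ symbols delivers all source symbols to all users, except with probability $e^{-\Omega(L)}$ over the code and $J$.*

*Proof.* Let $\gamma=\min_A\sum_{k\notin A}\pi_k(A)>0$. Use $\nu$ rounds, for a constant $\nu>K$. In each round, User $k$ sends $\lceil(y_k+\varepsilon)L/\nu\rceil$ independent, uniformly random linear combinations of the symbols it held at the start of that round.

By Hoeffding's inequality, with probability $1-e^{-\Omega(L)}$ every $A$ hears at least $(1-p(A)+\varepsilon\gamma/2)L/\nu$ symbols from outside $A$ in every round. Fix such a $J$.

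By linearity, decoding fails only if some nonzero source vector $x$ leaves some user holding only zeros. For a given $x\ne0$, let $A_i$ be the set of users holding only zeros after round $i$. Then $[K]\ne A_0\supseteq\dots\supseteq A_\nu$, and $A_i=A_{i-1}$ in at least $\nu-K$ rounds. In such a round, every symbol that $A_{i-1}$ hears from outside is zero. Given the past, those symbols are independent and uniform.

Since $p(A_{i-1})\le p(A_0)$, a given chain with $A_\nu\neq\emptyset$ has probability at most

$$q^{-(1-K/\nu)(1-p(A_0)+\varepsilon\gamma/2)L}.$$

At most $q^{(1-p(A_0))L+O(1)}$ vectors $x$ have a given $A_0$, and the number of chains is constant. The union bound is therefore $O\big(q^{[K/\nu-(1-K/\nu)\varepsilon\gamma/2]L}\big)$, which is exponentially small for large $\nu$. ∎

Given $J$, every symbol of the multicast phase is a function of $W_\Sigma$. This phase therefore contributes nothing to (1).

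### C. Keys from a Dealer

Let $p$ satisfy (2)–(4), fix $\varepsilon>0$, and take $\ell=L$. The source key consists of $m=\lceil(R_{Z_\Sigma}+2\varepsilon)L\rceil$ uniform symbols. Let $G$ be a uniformly random public $(K-1)L\times m$ matrix, and set

$$N=GZ_\Sigma,\qquad (Z_1,\dots,Z_K)=\Gamma N .$$

The keys sum to zero by (11). The users aggregate $V_k=W_k+Z_k$, and then apply Lemma 1 with $y_k=R_{X,k}-1+p_k$.

**1) Performance.** Each key has $L$ symbols. User $k$ sends $(1-p_k+y_k+\varepsilon)L+O(1)=(R_{X,k}+\varepsilon)L+O(1)$ symbols. Letting $\varepsilon\to0$ gives the required rates.

**2) Proof of security.** By (10), the aggregation symbols are $U=U(W)+N$, where $U(W)$ denotes the unmasked partial sums. For $S\in\mathcal S$, let $O$ index those heard by some member of $S$.

By (4) and Hoeffding's inequality, $|O|\le m-\varepsilon L$ except with probability $e^{-\Omega(L)}$. The rows of $G$ indexed by $O$ are then linearly independent, except with probability at most $q^{-\varepsilon L}$. In that case $N_O$ is uniform, so $U_O$ is independent of $W$.

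Each $k\in S$ hears its own symbols and those of its children. By (9), $V_k$ is therefore a function of $(U_O,W_\Sigma)$. So for every $C\subseteq S$, the pair $(Y_S,Z_C)$ is a function of $(U_O,W_\Sigma,W_C)$. The leakage is at most $I(U_O;W|W_\Sigma,W_C)=0$. This proves achievability in Theorem 1.

### D. Key Recycling without a Dealer

Let $(p,r)$ satisfy (5)–(7). Fix $\varepsilon>0$ and an integer $B$. Split the inputs into blocks $W^{(1)},\dots,W^{(B)}$ of length $\ell$, so that $L=B\ell$. In each block $i=0,1,\dots,B$, User $k$ sends $m_k=\lceil(r_k+\varepsilon)\ell\rceil$ symbols. Let $U^{(i)}$ collect all symbols of block $i$.

For each symbol position $u$ and each $E\subseteq[K]$, draw an independent public vector $g_{u,E}$ uniformly from $\Lambda(E)$. Let $J_u$ be the audience of symbol $u$.

* In block $0$, all symbols are fresh uniform coins.
* In block $i\ge1$, the users aggregate
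$$V^{(i)}=W^{(i)}+M_iU^{(i-1)},\qquad\text{where }\ M_iU^{(i-1)}=\sum_{u\text{ in block }i-1}U_u\,g_{u,J_u}.$$
User $k$ fills its remaining $m_k-(\ell-\ell_k)$ slots with fresh coins. This number is nonnegative for large $\ell$, by (5).

User $k$ can compute its component of the mask, because that component involves only symbols it has heard. The masks sum to zero, so the roots obtain $W_\Sigma$. After block $B$, the users apply Lemma 1 with $y_k=R_{X,k}-r_k$. The key $Z_k$ consists of the coins sent by User $k$, and $Z_\Sigma=(Z_1,\dots,Z_K)$.

**1) Performance.** As $\ell\to\infty$,

$$\frac{n_k}L\to\Big(1+\frac1B\Big)(r_k+\varepsilon)+y_k+\varepsilon,\qquad \frac{L_{Z_k}}L\to\Big(1+\frac1B\Big)(r_k+\varepsilon)-1+p_k .$$

Letting $B\to\infty$ and $\varepsilon\to0$ gives the required rates.

**2) Proof of security.** Call a symbol *hidden from $S$* if its audience is disjoint from $S$.

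**Lemma 2.** *Except with probability $e^{-\Omega(\ell)}$, the following holds for every $S\in\mathcal S$ and every block: the vectors $g_{u,J_u}$ of the symbols hidden from $S$ span $\Lambda(S^c)$.*

*Proof.* Let $\mathcal P$ be a partition of $S^c$ with at least two parts. Then (7) implies $\sum_k\chi_k(S,\mathcal P)>0$, so replacing $r_k$ by $r_k+\varepsilon$ makes (7) strict. Hence there is a constant $c>0$ such that, with probability $1-e^{-\Omega(\ell)}$, for all such $S$ and $\mathcal P$,

$$\text{each block has at least }(|\mathcal P|-1+c)\ell\text{ hidden symbols whose audience meets two parts of }\mathcal P. \tag{12}$$

Fix such a $J$. If the vectors do not span $\Lambda(S^c)$, some nonzero linear functional on $\Lambda(S^c)$ vanishes on all of them. Write it as $v\mapsto\sum_{k\notin S}\langle\lambda_k,v_k\rangle$, normalized so that $\lambda_{k_0}=0$ for one fixed $k_0\notin S$.

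The level sets of $k\mapsto\lambda_k$ form a partition $\mathcal P$ with at least two parts. At most $q^{(|\mathcal P|-1)\ell}$ functionals give a particular $\mathcal P$. If $J_u\subseteq S^c$ meets two parts, the functional is nonzero on $\Lambda(J_u)$. It therefore vanishes on $g_{u,J_u}$ with probability $1/q$, independently over $u$. By (12), each $\mathcal P$ contributes at most $q^{-c\ell}$ to the union bound. ∎

Fix $J$ and coefficients for which the conclusion of Lemma 2 holds. Extend $\Gamma$ by zero columns for the coins. Then (10) gives

$$W^{(i)}=\Gamma U^{(i)}-M_iU^{(i-1)}+\Delta W_\Sigma^{(i)},\qquad i=1,\dots,B. \tag{13}$$

Let $U=(U^{(0)},\dots,U^{(B)})$. The linear map $(W,Z_\Sigma)\mapsto(U,W_\Sigma)$ is injective, by (13) and because the coins are entries of $U$. Both sides have $KL+L_{Z_\Sigma}$ symbols. So $(U,W_\Sigma)$ is uniform.

Fix $S\in\mathcal S$, and split $U$ into its overheard part $U_o$ and its hidden part $U_h$. Given $(U_o,W_\Sigma)$, the vector $U_h$ is uniform, and $W$ equals a constant plus

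$$\Phi(U_h)=\big(\Gamma U_h^{(i)}-M_iU_h^{(i-1)}\big)_{i=1}^B ,$$

where the matrices are restricted to the hidden columns. By (11) and the choice of the vectors $g_{u,E}$, the map $\Phi$ takes values in $\Lambda(S^c)^B$.

The map $\Phi$ is also onto $\Lambda(S^c)^B$. Given a target, set $U_h^{(B)}=0$. Then, for $i=B,B-1,\dots,1$, use Lemma 2 to choose $U_h^{(i-1)}$ so that component $i$ takes its target value.

Thus, given $(U_o,W_\Sigma)$, the input $W$ is uniform on a coset of $\Lambda(S^c)^B$, on which $W_S$ is constant. Consequently,

$$H(W|U_o,W_\Sigma,W_S)=(K-|S|-1)L=H(W|W_\Sigma,W_S).$$

Since $(Y_S,Z_S)$ is a function of $(U_o,W_\Sigma)$, the leakage is zero. This proves part 2 of Theorem 2.

## V. Converse

### A. Lemmas

Fix any scheme on any network. Put $\Omega_k=(W_k,Z_k)$ and $\eta=1+P_eL$. For $\emptyset\ne A\subsetneq[K]$, let $D_A$ be the list of symbols whose audience meets both $A$ and $A^c$. Note that $D_A=D_{A^c}$.

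The first lemma says that the traffic across a cut determines the input sum on each side.

**Lemma 3.** *Let $Q$ consist of $J$ and a function of $Z_\Sigma$. If $\Omega_A$ and $\Omega_{A^c}$ are independent given $Q$, then*

$$H\Big(\sum_{k\in A}W_k\,\Big|\,D_A,Q\Big)\le\eta .$$

*Proof.* By induction on the slots, every symbol sent from $A$ is a function of $\Omega_A$, $J$ and the earlier entries of $D_A$. The same holds for $A^c$. Given $Q$, the event that $D_A$ takes a particular value is thus the intersection of a condition on $\Omega_A$ and a condition on $\Omega_{A^c}$. So $\Omega_A$ and $\Omega_{A^c}$ remain independent given $(D_A,Q)$.

We may therefore add $\Omega_{A^c}$ to the conditioning without changing the entropy. The conditioning then determines $W_{A^c}$ and the estimate of $W_\Sigma$ made by any user in $A^c$. Fano's inequality gives the claim. ∎

From now on, take $Q=(J,Z_\Sigma)$ with a dealer and $Q=J$ without one. In both cases, $\Omega_1,\dots,\Omega_K$ are independent given $Q$. Applying Lemma 3 to $\{k\}$ and to its complement gives

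$$H(W_k|Y_{\{k\}},Q)\le\eta,\qquad H(W_\Sigma|Y_{\{k\}},Q)\le2\eta . \tag{14}$$

We split the new information sent by User $k$ into a part that remains once the sum is known and a part that concerns the sum:

$$a_k=\sum_{\tau:\sigma(\tau)=k}H(X_\tau|X^{\tau-1},W_\Sigma,Q),\qquad b_k=\sum_{\tau:\sigma(\tau)=k}I(X_\tau;W_\Sigma|X^{\tau-1},Q).$$

Here $X^{\tau-1}$ is the past transcript of the whole network. These nonnegative numbers therefore do not depend on any choice of cut or adversary.

**Lemma 4.** *For every $k$ and every nonempty $A\subseteq[K]$,*

$$L-\eta\le a_k+b_k\le\min\{n_k,\ L+H(Z_k|Q)\}, \tag{15}$$

$$L-2\eta\le\sum_kb_k\le L, \tag{16}$$

$$H(Y_A|W_\Sigma,Q)\ge\sum_k\pi_k(A)a_k, \tag{17}$$

$$\sum_{k\notin A}\pi_k(A)(n_k-a_k)\ge L-b(A)-2\eta . \tag{18}$$

*Proof.* Given $Q$, fixing $X^{\tau-1}$ imposes a separate condition on each $\Omega_k$. So the $\Omega_k$ remain independent given $(X^{\tau-1},Q)$. Under this conditioning, $X_\tau$ is a function of $\Omega_{\sigma(\tau)}$. Hence $I(\Omega_A;X_\tau|X^{\tau-1},Q)$ equals $H(X_\tau|X^{\tau-1},Q)$ if $\sigma(\tau)\in A$, and is zero otherwise. Summing over $\tau$,

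$$I(\Omega_A;X|Q)=a(A)+b(A). \tag{19}$$

For $A=\{k\}$, the left side is at least $L-\eta$ by (14), and at most $H(\Omega_k|Q)=L+H(Z_k|Q)$. Each slot contributes at most $1$ to $a_k+b_k$. This proves (15).

The chain rule gives $\sum_kb_k=I(X;W_\Sigma|Q)$, so (16) follows from (14).

For (17), let $Y_{A,\tau}$ equal $X_\tau$ if $J_\tau$ meets $A$, and an erasure otherwise. The earlier entries $Y_{A,1},\dots,Y_{A,\tau-1}$ are functions of $(X^{\tau-1},Q)$. Therefore

$$H(Y_A|W_\Sigma,Q)\ge\sum_\tau H(Y_{A,\tau}|X^{\tau-1},W_\Sigma,Q)=\sum_\tau\pi_{\sigma(\tau)}(A)\,H(X_\tau|X^{\tau-1},W_\Sigma,Q).$$

The equality holds because $(J_\tau,\dots,J_n)$ is independent of $(W,Z_\Sigma,J_1,\dots,J_{\tau-1})$, which determines $X^\tau$. This proves (17).

For (18), we bound $H(Y_A|Q)$ in two ways. By (14) and (17),

$$H(Y_A|Q)=I(Y_A;W_\Sigma|Q)+H(Y_A|W_\Sigma,Q)\ge L-2\eta+a(A)+\sum_{k\notin A}\pi_k(A)a_k .$$

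On the other hand, a symbol sent from $A$ is a function of $\Omega_A$, $Q$ and the earlier entries of $Y_A$. A slot of a user $k\notin A$ contributes at most $H(Y_{A,\tau}|J_\tau)\le\pi_k(A)$. Together with (19), this gives

$$H(Y_A|Q)=I(\Omega_A;Y_A|Q)+H(Y_A|\Omega_A,Q)\le a(A)+b(A)+\sum_{k\notin A}\pi_k(A)n_k .$$

Comparing the two bounds proves (18). ∎

### B. Lower Bounds on Communication and Key Rates

Take a sequence of schemes that achieves a given tuple. Then $\eta/L\to0$. By (15), we may pass to a subsequence on which $a_k/L\to r_k$ and $b_k/L\to p_k$ for all $k$. By (16), $p$ is a probability vector. By (15) and (18), we have $R_{X,k}\ge r_k+p_k\ge1$ and (6). Security has not been used so far.

**1) Communication with a dealer.** Here $H(Z_k|Q)=0$, so (15) forces $r_k=1-p_k$. Then (6) becomes (3).

**2) Individual keys with a dealer.** Choose $S\in\mathcal S$ containing $k$. Since $W_k$ is independent of $(W_\Sigma,J)$, condition (1) with $C=\emptyset$ gives $H(W_k|Y_{\{k\}},J)\ge L-\delta$.

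Lemma 3 also applies to $A=\{k\}$ with $(J,Z_k)$ in place of $Q$. It gives $H(W_k|Y_{\{k\}},J,Z_k)\le\eta$. Hence

$$L_{Z_k}\ge I(Z_k;W_k|Y_{\{k\}},J)\ge L-\delta-\eta ,$$

so $R_{Z,k}\ge1$.

**3) Source key with a dealer.** The list $Y_S$ is a function of $(W,Z_\Sigma,J)$. Using (1) with $C=\emptyset$, and then (17),

$$
\begin{aligned}
L_{Z_\Sigma}\ge H(Y_S|W,J)&=H(Y_S|W_\Sigma,J)-I(Y_S;W|W_\Sigma,J)\\
&\ge H(Y_S|W_\Sigma,Q)-\delta\ \ge\ \sum_k\pi_k(S)a_k-\delta .
\end{aligned}
$$

This gives (4), with the same $p$ as in (3), and completes the proof of Theorem 1.

Under collusion security alone, $I(Y_S;W|W_\Sigma,J)\le|S|L+\delta$. The same calculation then gives the bound in Remark 2.

**4) Outer bound without a dealer.** By (15), $L_{Z_k}\ge H(Z_k)\ge a_k+b_k-L$. The keys are independent, so $L_{Z_\Sigma}\ge\sum_kH(Z_k)$. This proves (5).

For $S\in\mathcal S$, we use (1), then (14), and then (17) with the identity $H(X|W_\Sigma,J)=\sum_ka_k$:

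$$
\begin{aligned}
(K-|S|-1)L-\delta&\le H(W|Y_S,W_\Sigma,J)\\
&\le H(X|Y_S,W_\Sigma,J)+K\eta\\
&=H(X|W_\Sigma,J)-H(Y_S|W_\Sigma,J)+K\eta\\
&\le\sum_k(1-\pi_k(S))a_k+K\eta .
\end{aligned}
$$

This proves (8), and hence part 1 of Theorem 2.

**5) Feasibility and the factor of two.** Fix $S\in\mathcal S$ and a partition $\mathcal P$ of $S^c$. Let $X'$ list the symbols that are hidden from $S$ and whose audience meets at least two parts. Let $W'$ list the sums $\sum_{k\in P}W_k$ for $P\in\mathcal P$.

Each $D_P$ is a function of $(Y_S,X',J)$. So (1) and Lemma 3 give

$$(|\mathcal P|-1)L-\delta\le H(W'|Y_S,W_\Sigma,J)\le H(X'|J)+K\eta\le\sum_k\chi_k(S,\mathcal P)n_k+K\eta .$$

Thus $r'_k=R_{X,k}$ satisfies (7). Put $R'_{X,k}=2R_{X,k}-r_k\le2R_{X,k}$. Since $R'_{X,k}-r'_k=R_{X,k}-r_k\ge p_k$, conditions (5) and (6) hold for $(p,r')$ with communication rates $R'_{X,k}$ and sufficiently large key rates. This proves part 3 of Theorem 2.

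## VI. Conclusion

On every broadcast network with a reliable backbone, interactive DSA with a dealer and full security is governed by one choice: where the sum is assembled. The resulting linear program is the exact rate region. Without a dealer, the messages that a coalition misses can mask the next block of inputs. This is exactly optimal on the regular graphs of Corollary 1.

Three questions remain open: the exact dealer-free region of a general graph, the exact key rates with a dealer under collusion security alone, and the exact regions of networks without a backbone. We have also made no attempt to minimize delay.

## Appendix A. Proof of Corollary 1

Put $y=(K-1)/(Kd)$, so that $\rho=1-1/K+y$. For part 2, put

$$r^*=\frac{K-t-1}{K-t(d+1)}=1-\frac1K+\zeta .$$

**Converse.** Let $\bar r$ be the average of the $r_k$. With a dealer, $\bar r=1-1/K$. Summing (6) over all singletons $A$ gives $d\sum_k(R_X-r_k)\ge K-1$, that is, $R_X\ge\bar r+y$.

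Next we construct a random $t$-set $S$ whose members have disjoint closed neighborhoods, and which contains each vertex with probability $t/K$. For $t=1$, take a uniform vertex.

For $t\ge2$, we use the Hajnal–Szemerédi theorem [20]: a graph of maximum degree at most $D$ has a proper $(D+1)$-coloring whose class sizes differ by at most one. Apply it with $D=d^2$ to the graph that joins vertices at distance one or two. Every class has at least $t$ vertices. Choose a class with probability proportional to its size, and then a uniform $t$-subset of that class.

Each vertex lies in $\mathcal N[S]$ with probability $t(d+1)/K$. Averaging (4) over $S$ gives the source key bound of part 1, and $R_Z\ge1$ is (2). Averaging (8) gives $\bar r\ge r^*$. With (5), this yields all three bounds of part 2.

**Achievability.** Take $p_k=1/K$ and $R_X-r_k=y$, noting that $y\ge1/K$. Condition (6) reads $|\partial A|\,y\ge1-|A|/K$. It holds because $d$-connectivity gives either $|\partial A|\ge d$ or $\partial A=A^c$. Since $|\mathcal N[S]|\le t(d+1)$, part 1 follows from Theorem 1.

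For part 2, take $r_k=r^*$. It remains to check (7). Fix $S$ of size $s\le t$, let $F=[K]\setminus\mathcal N[S]$, and put

$$r_S=\frac{K-s-1}{|F|}=1+\frac{|\partial S|-1}{|F|}\le r^* .$$

We claim that $r_S|E|\le|\mathcal N[E]|-1$ for every nonempty $E\subseteq F$. Equivalently,

$$\frac{|\partial E|-1}{|E|}\ge\frac{|\partial S|-1}{|F|}. \tag{20}$$

The set $A=[K]\setminus\mathcal N[E]$ contains $S$, and $\partial E$ separates $A$ from $E$. There are three cases.

* If $A=S$, then $\partial S\subseteq\partial E$.
* If $|A|>s$ and $|E|>s$, robustness gives $|\partial E|\ge sd\ge|\partial S|$.
* If $|E|\le s$, the left side of (20) is at least $(d-1)/s$, by $d$-connectivity. The hypotheses give $|F|\ge s(2s-1)\ge s(sd-1)/(d-1)$, so the right side is at most $(d-1)/s$.

Since $|E|\le|F|$, (20) holds in every case.

For a part $P\in\mathcal P$, let $E_P=\{k\in F:\mathcal N[\{k\}]\subseteq P\}$. The claim gives $r_S|E_P|\le|P|-1$, which also holds when $E_P$ is empty. Therefore

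$$\sum_k\chi_k(S,\mathcal P)\,r^*\ge r_S\Big(|F|-\sum_P|E_P|\Big)\ge(K-s-1)-\sum_P(|P|-1)=|\mathcal P|-1 .\qquad∎$$

**Robust graphs.** Suppose a $d$-regular graph satisfies $|\partial A|\ge h|A|$ for all $|A|\le K/2$, where $h>0$. Suppose also that its girth exceeds $2td/h$ and that $t\le d/2$. Let $A$ be the smaller side of a separation.

If $|A|\ge td/h$, then $|\partial A|\ge td$. Otherwise the edges touching $A$ form a forest, since a cycle among them would have length at most $2|A|$. Counting these edges gives $|\partial A|\ge(d-2)|A|+2$. This is at least $d$, and it is at least $sd$ when $|A|>s$ and $s\le t$. So the graph is $d$-connected and $t$-robust.

## Appendix B. Proof of Corollary 2

**Converse.** For $|S|=t$ and $k\notin S$, we have $1-\pi_k(S)=\theta^t$. So (5) and (8) give $R_X\ge\theta^{-t}\big(1-\frac1{K-t}\big)$.

**Achievability.** We use the scheme of Section IV-D with trees chosen during transmission. Divide the coordinates of each block equally among the $K!$ orderings of the users. For each coordinate, the users act in its order, and the last is the root. Every other user repeats its symbol (9) until some later user hears it. The earliest such user in the order becomes its parent. The audience of a symbol is the union of the audiences of its copies.

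A user with $i$ successors needs $1/(1-\theta^i)$ slots per symbol on average. Allot $1+\varepsilon$ times the expected number of slots to each pair of a user and an ordering, and fill unused slots with zeros. Running out of slots has probability $e^{-\Omega(\ell)}$ and counts as a failure. By symmetry, as $\varepsilon\to0$, aggregation costs each user

$$\frac1K\sum_{i=1}^{K-1}\frac1{1-\theta^i}=1+O(1/K).$$

Each user also sends $\lceil z\ell\rceil$ coins in each block $i\ge1$, where $z=\theta^{-t}-1+c_0/K$ for a constant $c_0$ chosen below. Block $0$ contains a sufficiently large constant multiple of $\ell$ coins, whose cost vanishes as $B\to\infty$. Lemma 1 applies with $p_k=1/K$ and $y_k=1/(K(1-\theta))$. The total rate is $\theta^{-t}+O(1/K)$.

For fixed $J$, statements (10), (11) and (13) hold with a matrix $\Gamma$ that may depend on the block. The security proof is unaffected by this dependence, so only (12) needs to be checked. It holds in block $0$ by the choice of that block's length.

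In the later blocks, the audiences of distinct symbols are independent if repetitions are not truncated. It therefore suffices to show that the expected count in (12) exceeds $(|\mathcal P|-1)\ell$ by a fixed multiple of $\ell$.

Fix $S$ of size $s\le t$, and put $m=K-s$. By symmetry, the expected number of symbols whose audience is a given $j$-set is $w_j\ell$, where $w_j$ depends only on $j$. Put $f(u)=\sum_{j\ge2}w_j\binom uj$. For $j\ge2$, the ratio $\binom uj/(u-1)$ is nondecreasing in $u\ge2$. Hence $f(u)\le f(m)(u-1)/(m-1)$ for $1\le u\le m$. The expected count in (12), divided by $\ell$, is

$$f(m)-\sum_{P\in\mathcal P}f(|P|)\ge\frac{f(m)}{m-1}\,(|\mathcal P|-1).$$

It remains to show that $f(m)>m-1$. Consider a sender outside $S$ with $i\ge1$ successors. With probability at least $\theta^t-\theta^i$, its first copy is missed by $S$ and heard by a successor. Each coordinate has at least $m-1$ such senders, with distinct values of $i$. Including the coins,

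$$f(m)\ge(m-1)\theta^t-\frac\theta{1-\theta}+mz\theta^t(1-\theta^{m-1}).$$

For large $K$ we have $m\theta^{m-1}\le1$, and so

$$f(m)\ge(m-1)\theta^t(1+z)-\frac\theta{1-\theta}=m-1+\frac{(m-1)\theta^tc_0}K-\frac\theta{1-\theta}.$$

With $c_0=2\theta^{1-t}/(1-\theta)$, this exceeds $m-1$ for all large $K$. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

[3] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458.

[4] X. Zhang, Z. Li, S. Li, K. Wan, D. W. K. Ng, and G. Caire, "Information-theoretic secure aggregation in decentralized networks," arXiv:2601.17970. Extended version: arXiv:2508.00596.

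[5] Z. Li, X. Zhang, and G. Caire, "Optimal key rates for decentralized secure aggregation with arbitrary collusion and heterogeneous security constraints," arXiv:2512.16112.

[6] Z. Li, X. Zhang, Y. Zhao, H. Yu, and G. Caire, "Information-theoretic decentralized secure aggregation with user dropouts," arXiv:2605.22261.

[7] X. Zhang, Z. Li, H. Yu, K. Wan, H. Sun, M. Ji, and G. Caire, "Information-theoretic secure aggregation over regular graphs," arXiv:2601.19183.

[8] X. Zhang, H. Yu, Z. Li, Y. Zhao, and G. Caire, "Optimal communication rate of secure aggregation over ring networks with pairwise keys," arXiv:2605.01849.

[9] L. Yi, J. Zhu, K. Wan, and X. Tang, "The capacity of information-theoretic secure aggregation in federated learning," arXiv:2606.07277.

[10] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954.

[11] Y. Zhou and H. Sun, "On the computation rate of all-reduce," arXiv:2602.22482.

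[12] "A theory of collective communications," arXiv:2612.45381.

[13] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, 2012.

[14] M. Franklin and M. Yung, "Secure hypergraphs: Privacy from partial broadcast," *ACM STOC*, 1995.

[15] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, 2000.

[16] A. F. Dana, R. Gowaikar, R. Palanki, B. Hassibi, and M. Effros, "Capacity of wireless erasure networks," *IEEE Trans. Inf. Theory*, 2006.

[17] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Labs. Tech. J.*, 1984.

[18] L. Czap, V. M. Prabhakaran, C. Fragouli, and S. Diggavi, "Secret communication over broadcast erasure channels with state-feedback," arXiv:1408.1800.

[19] A. Frank, T. Király, and M. Kriesell, "On decomposing a hypergraph into $k$ connected sub-hypergraphs," *Discrete Appl. Math.*, 2003.

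[20] A. Hajnal and E. Szemerédi, "Proof of a conjecture of P. Erdős," in *Combinatorial Theory and Its Applications II*, North-Holland, 1970.
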